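# A SHORT PROOF OF THE MOORE–YACKEL THEOREM ON NEAREST NEIGHBOR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a bounded density on $R^p$, and let $K$ be a bounded kernel which vanishes outside the unit ball and is nonincreasing along rays from the origin. Moore and Yackel showed that, when ties among distances are excluded, a large error in the nearest neighbor estimator of $f$ with kernel $K$ forces a large error in one of finitely many bandwidth estimators with kernel $K$ or the uniform kernel. A direct proof is given, which consists of rounding one number to an arithmetic grid. It needs no lemmas and no separate treatment of small values of $f$, and it allows the ties which can occur outside a null set. The uniform kernel is used at a single bandwidth, and can be dropped if $K$ is continuous. The same device gives the converse implication and the versions for normed spaces, including kernels of unbounded support at points where $f$ is bounded away from zero.

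*AMS subject classifications.* 62G07, 62G20, 60F15.

*Key words and phrases.* Density estimation, nearest neighbor estimators, bandwidth estimators, uniform consistency, monotone bracketing.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $R^p$ with $f\le B<\infty$. Let $K$ be a bounded density on $R^p$ such that

$$K(cu)\ge K(u)\quad\text{for } 0\le c\le 1 \text{ and all } u, \tag{1.1}$$

$$K(u)=0\quad\text{for } |u|>1. \tag{1.2}$$

Given integers $k=k(n)$ with $1\le k\le n$, write $R=R(k,z)$ for the $k$th smallest of the distances $|z-X_1|,\dots,|z-X_n|$. The *nearest neighbor estimator* of $f(z)$ is

$$f_n(z)=\frac1{nR^p}\sum_{i=1}^nK\Big(\frac{z-X_i}{R}\Big),$$

with the value $\infty$ if $R=0$. For the uniform kernel it is due to Loftsgaarden and Quesenberry (1965). Replacing $R$ by the nonrandom radius

$$r(\alpha)=\big(k/(n\alpha)\big)^{1/p},\qquad \alpha>0,$$

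gives a *bandwidth estimator* $\hat f(n,\alpha,z)$ of the type introduced by Rosenblatt (1956) and Parzen (1962). Write $\hat g(n,\alpha,z)$ for the same estimator with $K$ replaced by the uniform density on the closed unit ball. The volume of that ball is denoted by $v$.

Several authors have studied such estimators by probabilistic methods. Devroye and Wagner (1977) proved strong uniform consistency in the uniform kernel case, for uniformly continuous $f$, when $k/n\to0$ and $k/\log n\to\infty$. Mack and Rosenblatt (1979) computed the asymptotic bias and variance of $f_n$. Nolan and Marron (1989) and Einmahl and Mason (2005) obtained uniform consistency for broad classes of data-dependent bandwidths. The theorem of Moore and Yackel (1977) is of a different kind. It compares $f_n$ with bandwidth estimators at each sample point, and so transfers all the usual modes of consistency at once.

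Some convention on ties is needed. Moore and Yackel take the closed ball of radius $R$ about $z$ to contain exactly $k$ observations. We require only that

$$\#\{i\le n:|z-X_i|\le R\}\le(p+1)k. \tag{1.3}$$

Outside a single null set this holds for all $n$ and $z$ (Remark 2.1).

**THEOREM 1.1** (Moore and Yackel). *Let $K$ satisfy* (1.1) *and* (1.2)*, and let $\varepsilon>0$. There are positive numbers $\eta,\alpha_1,\dots,\alpha_M$, depending only on $\varepsilon$, $p$, $K(0)$ and $B$, with the following property. For every $n$, $k$, $z$ and sample point satisfying* (1.3)*, if $|f_n(z)-f(z)|>\varepsilon$, then for some $j\le M$*

$$|\hat f(n,\alpha_j,z)-f(z)|>\eta\qquad\text{or}\qquad|\hat g(n,\alpha_j,z)-f(z)|>\eta .$$

This is Theorem 1.1 of [7], where the last $f(z)$ is misprinted as $g(z)$. Since the list of $\alpha_j$ is finite and fixed, the following consequence is immediate.

**COROLLARY 1.1.** *Let $K$ satisfy* (1.1) *and* (1.2)*, and let $E\subset R^p$. If for each $\alpha>0$ both $\hat f(n,\alpha,\cdot)$ and $\hat g(n,\alpha,\cdot)$ converge to $f$ uniformly on $E$, in probability or with probability* 1*, then $f_n$ converges in the same sense.*

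The proof in [7] divides the space into level sets of $f$ and has four stages. An equivalence theorem for uniform kernels (Theorem 3.1 there) is used to locate $R$ in terms of $f(z)$ (Lemma 4.1). General kernels are then compared through ratios, which works where $f(z)$ is not small (Theorem 4.1). A further argument covers small $f(z)$ (Corollary 4.1).

The proof below does not locate $R$ in terms of $f(z)$. It writes $f_n(z)$ as the product of $k/(nR^p)$ and a bounded weight, and rounds the first factor to a grid. The rounding error is additive and does not depend on $f(z)$, so one step replaces the four.

The ingredients are not new. Bracketing a random radius between nonrandom ones by means of (1.1), the use of a finite grid, and the bound on the weight all appear in [7], the last only for small $f(z)$. Bracketing is also the basis of the lemma of Collomb (1980) for nearest neighbor regression; see Burba, Ferraty and Vieu (2009). What is changed here is that the grid is placed on $k/(nR^p)$ rather than on $f$, and that the bound on the weight is used everywhere. I have not found this argument in the literature.

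Section 2 proves Theorem 1.1. Section 3, which is not needed for that theorem, treats the more general statements of [7] in the same way.

## 2. Equivalence results for kernels on the unit ball

**PROOF OF THEOREM 1.1.** Put $\kappa=(p+1)K(0)$, $\eta=\varepsilon/2$, $\delta=\varepsilon/(2\kappa)$ and $\alpha_j=j\delta$, and take $M$ with $M\delta>v(B+\eta)$. Drop $n$ and $z$ from the notation for $\hat f$ and $\hat g$. Suppose that $\hat f(\delta),\dots,\hat f(M\delta)$ and $\hat g(M\delta)$ are all within $\eta$ of $f(z)$. We show that $f_n(z)$ is within $\varepsilon$ of $f(z)$.

Let $A=k/(nR^p)$, so that $R=r(A)$. If $A\ge M\delta$, the ball of radius $r(M\delta)\ge R$ about $z$ contains at least $k$ observations. This gives $\hat g(M\delta)\ge M\delta/v>B+\eta$, which is impossible. Hence

$$\alpha\le A<\alpha+\delta\quad\text{for some }\alpha\in\{0,\delta,\dots,(M-1)\delta\}.$$

For $t>0$ let $W(t)=k^{-1}\sum_iK\big((z-X_i)/r(t)\big)$, and put $w=W(A)$. Then

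$$\hat f(t)=tW(t),\qquad f_n(z)=Aw .$$

By (1.1), $W$ is nonincreasing and $K\le K(0)$. By (1.2) and (1.3), therefore, $w\le\kappa$. With the convention $\hat f(0)=0$,

$$f_n(z)\le \alpha w+\kappa\delta\le\hat f(\alpha)+\kappa\delta\le f(z)+\eta+\kappa\delta, \tag{2.1}$$

$$f_n(z)\ge(\alpha+\delta)w-\kappa\delta\ge\hat f(\alpha+\delta)-\kappa\delta\ge f(z)-\eta-\kappa\delta. \tag{2.2}$$

Since $\eta+\kappa\delta=\varepsilon$, the proof is complete. ∎

**REMARK 2.1.** With probability 1, any $p+1$ observations are affinely independent, and so lie on exactly one sphere. That sphere has Lebesgue measure zero, so with probability 1 no $p+2$ observations lie on a common sphere. The count in (1.3) is then at most $(k-1)+(p+1)\le(p+1)k$ for all $n$ and $z$.

Unrestricted ties cannot be allowed. Given $\eta$ and the $\alpha_j$, let $K$ be uniform, choose $z$ with $f(z)\le\eta$, and put all $n$ observations at distance $s=2\max_jr(\alpha_j)$ from $z$. All the bandwidth estimators vanish at $z$, while $f_n(z)=1/(vs^p)$ is arbitrarily large when $k/n$ is small.

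**REMARK 2.2.** The uniform kernel served only to exclude $A\ge M\delta$. Suppose that $K(u)\ge c>0$ for $|u|\le\rho$, as holds for some $c,\rho>0$ whenever $K$ is continuous. Take $M$ so large that $\gamma=\rho^pM\delta$ satisfies $c\gamma>B+\eta$. If $A\ge M\delta$, then $R\le r(M\delta)=\rho\,r(\gamma)$, and so $\hat f(\gamma)\ge c\gamma>B+\eta$. Thus, after $\gamma$ is added to the list of $\alpha_j$, Theorem 1.1 and Corollary 1.1 hold with no reference to $\hat g$. The list now depends also on $c$ and $\rho$.

## 3. Equivalence results in normed spaces

Let the $X_i$ now take values in a normed space and have density $f\le B$ with respect to a measure $\mu$. Let $K\ge0$ satisfy (1.1). Fix $n$, $z$ and the sample point. Write $V(r)$ for the measure of the closed ball of radius $r$ about $z$, write $N(r)$ for the number of observations in that ball, and put

$$T(r)=\sum_{i=1}^nK\big((z-X_i)/r\big).$$

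All three functions are nondecreasing.

Let $k\ge1$ be a real number, with integer part $[k]$. (Allowing real $k$ absorbs the constant multipliers of $k(n)$ used in [7].) Let $r(\alpha)$ be a radius with $nV(r(\alpha))=k/\alpha$, and let $R_m$ be the distance from $z$ to the $m$th nearest observation. The bandwidth and nearest neighbor estimators are

$$\hat f(\alpha)=\frac{\alpha\,T(r(\alpha))}{k},\qquad \hat g(\alpha)=\frac{\alpha\,N(r(\alpha))}{k},$$

$$\tilde f(m)=\frac{T(R_m)}{nV(R_m)},\qquad \tilde g(m)=\frac{m}{nV(R_m)}.$$

As in [7], we assume that the estimators which occur are defined, so that their radii exist and their balls have positive finite measure, and that $N(R_m)=m$.

**THEOREM 3.1.** *Let $\eta,\delta>0$ and $M\delta>2(B+\eta)$. Assume one of the following:*

(i) *$K(u)=0$ for $\|u\|>1$, and $\kappa=\max\{1,K(0)\}$;*

(ii) *$f(z)\ge2\eta+2\delta$, and $\kappa=3$.*

*Then the following hold.*

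(a) *If $\hat f(j\delta)$ and $\hat g(j\delta)$ are within $\eta$ of $f(z)$ for $1\le j\le M$, then*

$$|\tilde f([k])-f(z)|\le\eta+\kappa\delta .$$

(b) *Let $\delta k\ge1$ and $m_j=[j\delta k]$. If $\tilde f(m_j)$ and $\tilde g(m_j)$ are within $\eta$ of $f(z)$ for $1\le j\le M$, then*

$$|\hat f(1)-f(z)|\le\eta+2\kappa(\eta+\delta).$$

*For part* (b)*, the inequality in* (ii) *may be weakened to $f(z)\ge2\eta$.*

Taking $\eta$ and $\delta$ to be small multiples of $\varepsilon$ gives both directions of Theorem 4.1 and Corollary 4.1 of [7], up to the values of the numerical constants.

**PROOF.** (a) Put $R=R_{[k]}$ and $r(0)=\infty$. Since

$$N(r(M\delta))\le \frac{k(B+\eta)}{M\delta}<\frac k2\le[k],$$

we have $r(M\delta)<R$. So $r(\alpha+\delta)<R\le r(\alpha)$ for some $\alpha\in\{0,\delta,\dots,(M-1)\delta\}$. With $A=k/(nV(R))$, $w=T(R)/k$ and $\hat f(0)=0$, monotonicity gives

$$\tilde f([k])=Aw,\qquad \alpha\le A\le\alpha+\delta,\qquad \alpha w\le\hat f(\alpha),\qquad(\alpha+\delta)w\ge\hat f(\alpha+\delta).$$

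Thus (2.1) and (2.2) hold for $\tilde f([k])$, provided that $w\le\kappa$.

Under (i) this is clear, since $T(R)$ has at most $[k]$ nonzero terms. Under (ii), $N(r(\alpha+\delta))<k$ gives $\alpha+\delta>\hat g(\alpha+\delta)\ge f(z)-\eta$. Hence $\alpha>0$ and

$$w\le\frac{\hat f(\alpha)}{\alpha}\le\frac{f(z)+\eta}{f(z)-\eta-\delta}\le3 .$$

(b) Put $r=r(1)$, so that $nV(r)=k$. Set $m_0=0$, $R_0=0$ and $T(0)=0$. If $R_{m_M}\le r$, then $\tilde g(m_M)\ge m_M/k\ge M\delta/2>B+\eta$, which is impossible. So $R_m\le r<R_{m'}$ for two consecutive terms $m,m'$ of $m_0,\dots,m_M$. Then $\hat f(1)=T(r)/k$ lies between $T(R_m)/k$ and $T(R_{m'})/k$. It is therefore enough to show that these two numbers are within $\eta+2\kappa(\eta+\delta)$ of $f(z)$.

We have $m'/k\ge\tilde g(m')\ge f(z)-\eta$. Also $m/k\le f(z)+\eta$, because either $m=0$ or $m/k\le\tilde g(m)$. Finally, $0\le m'-m\le\delta k+1\le2\delta k$. Hence

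$$|l/k-f(z)|\le\eta+2\delta\qquad\text{for } l=m,m'.$$

This settles the case $l=0$, since $\kappa\ge1$.

For $l\ge1$, the mean weight $w_l=T(R_l)/l=\tilde f(l)/\tilde g(l)$ is at most $\kappa$. Indeed, it is at most $K(0)$ under (i), and at most $(f(z)+\eta)/(f(z)-\eta)\le3$ if $f(z)\ge2\eta$. Therefore

$$|T(R_l)/k-\tilde f(l)|=w_l\,|l/k-\tilde g(l)|\le2\kappa(\eta+\delta).$$

Since $\tilde f(l)$ is within $\eta$ of $f(z)$, part (b) follows. ∎
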